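# Stability and fairness in constrained mixed-energy truck platooning: Sharp bounds for the core and the Shapley value

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how trucks on a common hub-to-hub route can divide the benefit of platooning when they cannot all travel together. Each truck has its own saving as a follower, leaders save nothing, and money is transferable across the fleet. Platoons may be restricted by size limits, departure windows, or any rule under which subsets of feasible platoons remain feasible. The core can be empty, even with two truck types and windows alone. We prove that all coalitions can nevertheless be paid $2/3$ of their stand-alone values, using a formation and payments computable in polynomial time. We then prove that the Shapley value pays every coalition at least $1/2$ of its value. A feasible group of $k\ge2$ trucks receives at least the fraction $(k-Q(k))/(k-1)$, where $Q$ is Ramanujan's function, and this fraction tends to one. All these constants are best possible over this class of games. Finally, a subsidy of $3/4$ of the total benefit suffices for exact stability with no truck paid less than its Shapley value. If the core is nonempty or platoons have at most two trucks, $1/2$ suffices, and this is tight in the latter case.

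**Keywords:** Mixed-energy truck platoon; coalitional game; approximate core; Shapley value.

## 1. Introduction

Trucks that travel in a platoon save energy, but most of the saving goes to the followers. Independent carriers therefore need an agreement on who leads and how the leader is paid. In a fleet of fuel-powered trucks (FPTs) and electric trucks (ETs), the choice of leader also changes the total benefit. An agreement should be *stable*, so that no group gains by leaving, and *fair*, so that payments reflect contributions.

Bai et al. (2025a) studied these requirements for two truck types that all fit into one platoon. They constructed core allocations, computed the Shapley value, and determined when it lies in the core. They named size limits, truck-specific savings, and departure scheduling as directions for extension. Bai et al. (2025b) then treated two types under a size limit, with a type-based least-core allocation obtained by linear programming. Stable or approximately stable sharing in other platooning models was studied by Sun and Yin (2019), Bouchery et al. (2022), and Chen et al. (2023).

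Once the fleet must be split, groups compete for the trucks that are cheapest to use as leaders, and the core may vanish. General theory offers little reassurance. If groups of at most $M$ players have arbitrary values, only a fraction of order $1/M$ of those values can be guaranteed (Füredi et al., 1993). For pairs, the sharp fraction is $2/3$ (Faigle and Kern, 1993; Vazirani, 2022). For the Shapley value of a general superadditive game, the fraction can be exponentially small in the coalition size (Remark 2).

We show that platooning games behave much better. Our model allows arbitrary follower savings and any downward-closed family of feasible platoons on a single route, with zero leader benefit. The main contributions are as follows.

- We show that the core is nonempty if the only constraints are departure windows that open and close in the same order. Without that order, two truck types suffice to make it empty (Proposition 1).
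- We prove that the $2/3$-core is always nonempty, and that $2/3$ is optimal. The proof gives a polynomial-time algorithm whose formation depends on the savings only through their ranking (Theorem 1).
- We prove that the Shapley value always lies in the $1/2$-core. For every $k\ge2$, we determine the exact worst-case share of a feasible $k$-truck group (Theorem 2). The bound extends to waiting costs, which are deducted in full from the guaranteed share (Corollary 1).
- We bound the subsidy needed to raise the Shapley payoffs to exactly stable ones by $3/4$ of the total benefit. For two-truck platoons we obtain the sharp constant $1/2$ (Theorem 3).

Theorem 1 extends the guarantee known for pairs to platoons of unrestricted size. It borrows the idea of combining triples with a matching from Hassin and Lahav (1994), who used it to approximate an unweighted coloring problem. With unequal savings, the triples and the matching must be built together, so that one formation serves all saving levels. To our knowledge, Theorem 2 is the first constant-factor stability guarantee for the Shapley value under general platooning constraints of this kind.

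Section 2 defines the game. Sections 3 and 4 treat stable and fair allocations, and Section 5 combines them. Section 6 gives examples, and Section 7 concludes.

*Notation:* We write $x(S)=\sum_{i\in S}x_i$, $S+i=S\cup\{i\}$, and $S-i=S\setminus\{i\}$. Vector inequalities are componentwise, $\mathbf 1[\cdot]$ is an indicator, and $0^0=1$.

## 2. Problem formulation

### 2.1 Constrained mixed-energy truck platooning

A set $N=\{1,\dots,n\}$ of trucks travels between two hubs. Truck $i$ saves $\epsilon_i\ge0$ as a follower, and nothing when it leads or travels alone. With the best choice of leader, a nonempty platoon $P$ earns

$$
w(P)=\epsilon(P)-\min_{i\in P}\epsilon_i. \tag{1}
$$

We set $w(\emptyset)=0$. The feasible platoons form a family $\mathcal F\subseteq2^N$ that contains all singletons and is *downward closed*: if $B\subseteq P\in\mathcal F$, then $B\in\mathcal F$.

For example, $\mathcal F$ may impose a size limit $M$, require the members' departure windows to share a slot, or exclude incompatible equipment. Any combination of such rules is allowed. A *formation* of $S\subseteq N$ is a partition of $S$ into feasible platoons, where a truck traveling alone counts as a platoon.

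### 2.2 Coalitional game formulation

**Definition 1 (Platoon game).** In the game $G=(N,v)$, the value $v(S)$ is the maximum of $\sum_{P\in\mathcal P}w(P)$ over all formations $\mathcal P$ of $S$.

This game is nonnegative and superadditive, hence monotone. The model of Bai et al. (2025a) is the case $\mathcal F=2^N$ with two saving levels.

**Definition 2 (Stability).** A vector $z$ is *stable* if $z(S)\ge v(S)$ for all $S\subseteq N$. A vector $x$ lies in the *$\alpha$-core* if $x(N)=v(N)$ and $x(S)\ge\alpha v(S)$ for all $S\subseteq N$. The core is the $1$-core.

Payments may cross platoon boundaries. By summing over an optimal formation of $S$, it suffices to check $x(P)\ge\alpha w(P)$ for $P\in\mathcal F$.

**Definition 3 (Shapley value; integral form of Owen, 1972).** Let $\Delta_i(R)=v(R+i)-v(R-i)$, and let $R_t$ contain each truck independently with probability $t$. The Shapley value is

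$$
\phi_i=\int_0^1\mathbb E\,\Delta_i(R_t)\,dt. \tag{2}
$$

It satisfies $\phi(N)=v(N)$, and $\phi\ge0$ by monotonicity. We ask how much stability can always be achieved, how much the Shapley value retains, and what it costs to secure both stability and fairness.

## 3. Stable payoff allocation

### 3.1 Exact stability under departure windows

Suppose that truck $i$ can depart in any integer slot of $[a_i,b_i]$, and that a platoon is feasible exactly when its members share a slot.

**Proposition 1.** *(i) If the trucks can be numbered so that both $(a_i)$ and $(b_i)$ are nondecreasing, the core is nonempty for all savings. (ii) For any ET and FPT savings with $\epsilon_f>\frac32\epsilon_e>0$, some two-type fleet with departure windows has an empty core.*

**Proof.** A *fractional formation* assigns weights $\lambda_P\ge0$ to nonempty feasible platoons so that $\sum_{P\ni i}\lambda_P=1$ for every $i$. By linear programming duality, the core is nonempty exactly when every fractional formation satisfies $\sum_P\lambda_Pw(P)\le v(N)$.

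(i) Fix $\lambda$, and give each platoon a common slot and an optimal leader. Let $D(\tau)$ be the total weight departing by slot $\tau$. Let $L(i)$ be the total weight led by trucks $1,\dots,i$. Both functions are nondecreasing from zero to the same total, and

$$
L(i)-L(i-1)\le1,\qquad D(b_i)-D(a_i-1)\ge1,
$$

$$
D(a_i-1)\le L(i-1),\qquad L(i)\le D(b_i).
$$

The second line uses the order of the windows. Replace every value $u$ of $D$ and $L$ by $\lfloor u+\theta\rfloor$, with one uniform $\theta\in[0,1)$. This standard rounding preserves all the stated relations.

The rounded $D$ describes a chronological list of departures. Whenever the rounded $L$ increases at $i$, let truck $i$ lead departure number $L(i)$. This departure is in its window because $D(a_i-1)<L(i)\le D(b_i)$. Every other truck can join a departure in its own window. The probability that $i$ leads equals the original increment of $L$ at $i$. Hence the expected benefit is $\sum_P\lambda_Pw(P)$, which is therefore at most $v(N)$.

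(ii) Take ten FPTs with windows $[\tau,\tau+1]$, $\tau=1,\dots,10$. Add two ETs with each of the windows $[1,3]$, $[5,7]$, $[9,11]$, and one ET with window $[4,8]$. The benefit of a formation is $\epsilon(N)$ minus the savings forfeited by its leaders.

Each slot meets at most two FPT windows, so at least five platoons are needed. Exactly five must use slots $2,4,6,8,10$. Only one ET is available for slots $4$ and $8$ together, so they forfeit at least $4\epsilon_e+\epsilon_f$. Six or more platoons forfeit at least $6\epsilon_e$.

Now give weight $1/2$ to one platoon in each of the eleven slots. Place each FPT in both of its slots. Place the two ETs with window $[\tau-1,\tau+1]$ in slots $\{\tau-1,\tau\}$ and $\{\tau,\tau+1\}$, respectively, and the last ET in $\{4,8\}$. Every platoon contains an ET. This fractional formation forfeits $\frac{11}{2}\epsilon_e$, strictly less than any formation. $\square$

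Part (i) covers fleets with a common maximum waiting time. Part (ii) shows that an approximate guarantee is needed in general, even without a size limit.

### 3.2 An optimal universal guarantee

**Theorem 1.** *For every platoon game, one can compute in polynomial time a formation with benefit $W$ and a stable vector $z$ such that*

$$
z(N)\le\tfrac32W. \tag{3}
$$

*The formation depends only on the ranking of the savings and on the feasible pairs and triples. Dividing $W$ in proportion to $z$ pays every coalition $S$ at least $\frac23v(S)$. In particular, the $2/3$-core is nonempty. No larger constant holds for all platoon games.*

Renumber the trucks so that $\epsilon_1\ge\dots\ge\epsilon_n$, and put $\epsilon_{n+1}=0$. Two trucks are *adjacent* if they form a feasible pair. A set $A$ *can be matched into* $B$ if its members can be assigned distinct adjacent trucks in $B$.

The algorithm maintains a family $\mathcal T$ of disjoint feasible triples and splits the remaining trucks into sets $X$ and $Y$. Members of $X$ are committed to following, but their leaders are not yet fixed.

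**Algorithm 1.** Start with $\mathcal T=X=\emptyset$ and $Y=N$. In stage $m=1,\dots,n$, call the trucks of $H_m=\{1,\dots,m\}$ *active*. Repeat the following until neither step applies.

- **Triple step.** Look for a feasible triple $T\subseteq X\cup Y$ with at least two active members such that $X\setminus T$ can be matched into $Y\setminus T$. If one exists, add it to $\mathcal T$ and delete its members from $X$ and $Y$.
- **Pair step.** Otherwise, look for an active $h\in Y$ such that $X+h$ can be matched into $Y-h$. If one exists, move it from $Y$ to $X$.

After stage $n$, output the triples, the pairs of a matching of $X$ into $Y$, and the remaining singletons.

Let $\kappa_m$ be the value of $2|\mathcal T|+|X|$ at the end of stage $m$.

**Lemma 1.** *Throughout Algorithm 1, $X$ can be matched into $Y$ and contains no feasible triple. The output satisfies*

$$
W\ge\sum_{m=1}^n(\epsilon_m-\epsilon_{m+1})\kappa_m. \tag{4}
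$$

**Proof.** Both steps preserve the matching property. Suppose a pair step created a feasible triple $T\subseteq X+h$, necessarily containing $h$. Then $X\setminus T$ could be matched into $Y-h=Y\setminus T$, so a triple step would have been taken instead.

Mark each truck when it enters $X$. A newly selected triple has at most two marked members, and these are active. Mark further active members until it has exactly two. At the end of stage $m$, there are $\kappa_m$ marked trucks, all in $H_m$.

Let $K$ be the final set of marked trucks. Each output platoon has exactly one unmarked member, which can lead. Thus

$$
W\ge\epsilon(K)=\sum_m(\epsilon_m-\epsilon_{m+1})|K\cap H_m|,
$$

and $|K\cap H_m|\ge\kappa_m$. $\square$

For nonempty $P$, define $w_m(P)=\min\{|P\cap H_m|,|P|-1\}$, and put $w_m(\emptyset)=0$. This counts the active followers when the highest-numbered member leads. Therefore

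$$
w(P)=\sum_{m=1}^n(\epsilon_m-\epsilon_{m+1})w_m(P). \tag{5}
$$

**Lemma 2.** *At the end of stage $m$, one can compute in polynomial time a vector $y^m\in\{0,\frac12,1\}^N$ with $y^m(N)\le\frac32\kappa_m$ and $y^m(P)\ge w_m(P)$ for every $P\in\mathcal F$.*

**Proof.** We decompose the bipartite graph between $X$ and $Y$, define the payments, and then verify them. The first step is a standard surplus argument (see Lovász and Plummer, 1986).

(S1) *Decomposition.* For $Z\subseteq X$, let $\Gamma(Z)$ be its set of neighbors in $Y$. By Lemma 1, $|\Gamma(Z)|\ge|Z|$. Since $|\Gamma(\cdot)|$ is submodular, the sets attaining equality are closed under union. Let $Z_0$ be the largest such set and $Y_0=\Gamma(Z_0)$. Every matching of $X$ into $Y$ maps $Z_0$ onto $Y_0$.

Write $\Gamma'(Z)=\Gamma(Z)\setminus Y_0$. Maximality of $Z_0$ gives

$$
|\Gamma'(Z)|\ge|Z|+1\qquad\text{for }\emptyset\ne Z\subseteq X\setminus Z_0. \tag{6}
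$$

Call such a set $Z$ *critical* if equality holds. Suppose that $Z,Z'$ are critical and $\Gamma'(Z)\cap\Gamma'(Z')\neq\emptyset$. This intersection has at least $|Z\cap Z'|+1$ elements, by (6) if $Z\cap Z'\ne\emptyset$ and trivially otherwise. Hence $Z\cup Z'$ is critical. The maximal critical sets $Z_1,\dots,Z_r$ are therefore disjoint, and so are the sets $Y_\nu=\Gamma'(Z_\nu)$.

Matching $Z_0$ into $Y_0$ and applying Hall's theorem to the rest gives the following fact.

> **(H)** Let $X'\subseteq X$ and $B\subseteq Y\setminus Y_0$ with $|B|\le2$. Then $X'$ can be matched into $Y\setminus B$, unless $|B|=2$ and $B\subseteq\Gamma'(Z)$ for some critical $Z\subseteq X'$.

(S2) *Two distinguished trucks in each $Y_\nu$.* Fix $\nu\ge1$ and any $p_\nu\in Y_\nu$. By (H), $X$ can be matched into $Y-p_\nu$. This matching restricts to a bijection $\mu:Z_\nu\to Y_\nu-p_\nu$.

Form a directed graph on $Z_\nu$, with an arc $i\to j$ whenever $i$ is adjacent to $\mu(j)$. Choose $j^*$ in a strongly connected component that no arc enters from outside. Put $q_\nu=\mu(j^*)$. We claim:

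> **(K)** Every critical set $Z$ with $p_\nu,q_\nu\in\Gamma'(Z)$ contains all members of $Z_\nu$ adjacent to $q_\nu$.

Indeed, $Z\subseteq Z_\nu$ by (S1). Since $\Gamma'(Z)$ contains $\mu(Z)+p_\nu$ and has the same size, the two sets are equal. Thus $j^*\in Z$ and no arc leaves $Z$. It follows that $Z$ contains the component of $j^*$. That component contains every $i$ with $i\to j^*$, which proves (K).

(S3) *Payments.* Define $y=y^m$ by

$$
y_i=\begin{cases}
\frac12,& i\in Z_0\cup\dots\cup Z_r\ \text{ or }\ i\in\{p_1,q_1,\dots,p_r,q_r\},\\
0,& i\in Y\setminus(Y_0\cup\dots\cup Y_r),\\
1,&\text{otherwise}.
\end{cases}
$$

Each triple of $\mathcal T$ receives $3$. The set $Z_0\cup Y_0$ receives $\frac32|Z_0|$. For $\nu\ge1$, the set $Z_\nu\cup Y_\nu$ receives

$$
\tfrac12|Z_\nu|+1+(|Z_\nu|-1)=\tfrac32|Z_\nu|.
$$

Each remaining member of $X$ receives $1$. Hence $y(N)\le3|\mathcal T|+\frac32|X|=\frac32\kappa_m$.

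(S4) *Pairs.* Let $U=\{i:y_i<1\}$. Then $U\subseteq X\cup(Y\setminus Y_0)$, and we have two facts.

(a) If $i\in U\cap X$ and $j\in U\cap Y$ are adjacent, then $i\in Z_\nu$ and $j\in\{p_\nu,q_\nu\}$ for some $\nu\ge1$. This holds because $j\notin Y_0$ excludes $i\in Z_0$.

(b) If $h,j\in U\cap Y$ are adjacent and $h$ is active, then $\{h,j\}=\{p_\nu,q_\nu\}$ for some $\nu\ge1$. Indeed, a matching of $X$ into $Y\setminus\{h,j\}$ would permit a pair step, with $j$ leading $h$. So (H) places $h$ and $j$ in a common $Y_\nu$.

Members of $U\cap X$ receive $1/2$. Consequently, every feasible pair in $U$ with an active member receives $1$.

(S5) *Triples.* Suppose that $U$ contains a feasible triple $T$ with at least two active members. There are three cases.

(C1) If $T\cap Y=\emptyset$, Lemma 1 is contradicted.

(C2) If $|T\cap Y|=1$, then (H) permits a triple step.

(C3) If $|T\cap Y|\ge2$, note that every pair in $T$ has an active member. By (b), $T\cap Y=\{p_\nu,q_\nu\}$ for some $\nu$. By (a), the third member $i$ lies in $Z_\nu$. By (K), no critical subset of $X-i$ has both $p_\nu$ and $q_\nu$ as neighbors. Again (H) permits a triple step.

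Since the stage has ended, no such $T$ exists.

(S6) *Arbitrary platoons.* Let $P\in\mathcal F$. Downward closure and (S5) give $w_m(P\cap U)\le1$. If equality holds, (S4) gives $y(P\cap U)\ge1$. Deleting one truck reduces $w_m$ by at most one, so

$$
w_m(P)\le|P\setminus U|+w_m(P\cap U)\le y(P).
$$

(S7) *Computation.* A truck $j\in Y$ lies in $Y_0$ exactly when $X$ cannot be matched into $Y-j$. Two distinct trucks of $Y\setminus Y_0$ lie in a common $Y_\nu$ exactly when no matching of $X$ avoids both. By (6),

$$
Z_0=\{i\in X:\Gamma'(\{i\})=\emptyset\},\qquad Z_\nu=\{i\in X\setminus Z_0:\Gamma'(\{i\})\subseteq Y_\nu\}.
$$

Thus polynomially many bipartite matching computations suffice. $\square$

**Proof of Theorem 1.** Algorithm 1 performs at most $n$ pair steps and $n/3$ triple steps. Each search needs $O(n^3)$ matching tests. Put

$$
z=\sum_{m=1}^n(\epsilon_m-\epsilon_{m+1})y^m.
$$

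By Lemma 2 and (5), $z$ is stable. Lemma 2 and (4) give (3).

If $z(N)=0$, the game is identically zero. Otherwise, $Wz/z(N)\ge\frac23z$, which proves the payment guarantee. Since $v(N)\ge W$, the vector $v(N)z/z(N)$ lies in the $2/3$-core.

For sharpness, take three trucks with unit savings and size limit two. Then $v(N)=1$ and each pair has value $1$. Adding the three pair constraints gives $2\ge3\alpha$. $\square$

**Remark 1.** Algorithm 1 forms platoons of at most three trucks, yet its guarantee covers deviations into feasible platoons of any size. The same $z$ can be used with any better formation. Errors in the savings that preserve their ranking do not affect the formation.

## 4. Stability of the fair allocation

Theorem 1 may pay identical trucks differently. The Shapley value treats them equally, and we now determine how much stability it retains.

### 4.1 A lower bound on Shapley payoffs

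For $k\ge2$, define

$$
Q(k)=\sum_{j=1}^k\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j},\qquad
\alpha_k=\frac{k-Q(k)}{k-1}. \tag{7}
$$

By a classical identity, $Q(k)$ equals Ramanujan's function $\sum_{j=1}^k k!/((k-j)!\,k^j)$; see Knuth and Pittel (1989). The proofs use only (7).

**Lemma 3.** *Let $(N,u)$ be any superadditive game with Shapley value $\phi^u$, and let $P\subseteq N$ have size $k\ge2$. Let $\bar u_d$ be the average of $u$ over the $d$-element subsets of $P$. If $\bar u_d\ge\gamma d-\eta$ for $d=1,\dots,k$, then*

$$
\phi^u(P)\ge\gamma k-\eta Q(k).
$$

**Proof.** (S1) Fix $t\in(0,1)$. Let $A_j$ be a uniform $j$-element subset of $P$, independent of $R_t$, and put

$$
f_j=\mathbb E\,u\big((R_t\setminus P)\cup A_j\big).
$$

Take the first $j$ and the next $d$ members of a random ordering of $P$. Superadditivity gives

$$
f_{j+d}-f_j\ge\bar u_d\ge\gamma d-\eta\qquad(d\ge1,\ j+d\le k). \tag{8}
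$$

Let $\Delta_i$ refer to $u$. Conditioning on the number of other members of $P$ in $R_t$ yields

$$
\sum_{i\in P}\mathbb E\,\Delta_i(R_t)=\sum_{j=0}^{k-1}\pi_j(t)(f_{j+1}-f_j),\qquad
\pi_j(t)=k\binom{k-1}{j}t^j(1-t)^{k-1-j}. \tag{9}
$$

The weights $\pi_j$ sum to $k$. Moreover, $\pi_j\ge\pi_{j-1}$ exactly when $j\le kt$, so they are unimodal with a maximum at $J=\lfloor kt\rfloor$.

For $0<\theta<\pi_J$, the set $I_\theta=\{j:\pi_j>\theta\}$ is therefore a nonempty interval. The increments of $f$ telescope over it. By (8), the sum in (9) equals

$$
\int_0^{\pi_J}\sum_{j\in I_\theta}(f_{j+1}-f_j)\,d\theta
\ \ge\ \int_0^{\pi_J}(\gamma|I_\theta|-\eta)\,d\theta
=\gamma k-\eta\pi_J(t). \tag{10}
$$

(S2) Let $B_j(t)=\Pr[\mathrm{Bin}(k,t)\ge j]$. Then $B_{j+1}'=\pi_j$, $B_1(0)=0$, and $B_{k+1}=0$. Hence

$$
\begin{aligned}
\int_0^1\pi_{\lfloor kt\rfloor}(t)\,dt
&=\sum_{j=0}^{k-1}\Big[B_{j+1}\big(\tfrac{j+1}k\big)-B_{j+1}\big(\tfrac jk\big)\Big]\\
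&=\sum_{j=1}^k\Big[B_j\big(\tfrac jk\big)-B_{j+1}\big(\tfrac jk\big)\Big]=Q(k).
\end{aligned} \tag{11}
$$

Integrating (10) and using (2) proves the lemma. $\square$

### 4.2 The exact guarantee of the Shapley value

**Theorem 2.** *(i) In every platoon game, each $P\in\mathcal F$ of size $k\ge2$ satisfies $\phi(P)\ge\alpha_kw(P)$.*

*(ii) The constants satisfy*

$$
\alpha_k\ge\alpha_2=\frac12,\qquad \alpha_k\ge1-\frac{\sqrt{\pi k/2}}{k-1}.
$$

*In particular, $\phi$ lies in the $1/2$-core.*

*(iii) For each $k\ge2$, the constant $\alpha_k$ is best possible over downward-closed families, even for identical savings.*

**Proof.** (i) Let $L$ be an optimal leader of $P$. The mean saving in $P-L$ is $\eta=w(P)/(k-1)$. Draw a uniform $d$-element subset $B$ of $P$.

If $L\in B$, then $w(B)=\epsilon(B-L)$, whose conditional mean is $(d-1)\eta$. If $L\notin B$, then $w(B)\ge\frac{d-1}{d}\epsilon(B)$, and this lower bound has the same conditional mean. Thus

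$$
\mathbb E\,w(B)\ge(d-1)\eta. \tag{12}
$$

Every $B\subseteq P$ is feasible, so $v(B)\ge w(B)$. Lemma 3 with $\gamma=\eta$ proves (i).

(ii) By (7), $1-\alpha_k$ is the average of the terms of $Q(k)$ with $1\le j\le k-1$. In Stirling's formula $j!=\sqrt{2\pi j}\,(j/e)^je^{r_j}$, the remainders $r_j$ are positive and decreasing. The $j$th term is therefore at most

$$
\sqrt{\frac{k}{2\pi j(k-j)}}.
$$

For $k\ge3$, this is at most $\sqrt{3/(4\pi)}<1/2$. For $k=2$, the only term equals $1/2$. Finally, convexity gives

$$
\sum_{j=1}^{k-1}\frac1{\sqrt{j(k-j)}}\le\int_0^k\frac{ds}{\sqrt{s(k-s)}}=\pi,
$$

so $Q(k)-1\le\sqrt{\pi k/2}$.

(iii) Give all trucks unit savings. The fleet consists of a set $P$ of $k$ trucks and disjoint groups $O_1,\dots,O_{k-1}$. Each $O_j$ has two halves $O_j'$ and $O_j''$ of size $m$. Declare the following sets feasible:

- all subsets of $P$;
- all subsets of $O_j'+i$, for each $j$ and each $i\in P$;
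- all subsets of $O_j''$, for each $j$;
- all subsets of $O_j$ of size at most $2mj/k$, for each $j$.

This family is downward closed. We have $v(S)=|S|-\chi(S)$, where $\chi(S)$ is the least number of platoons in a formation of $S$.

Fix $t\in(0,1)$ with $kt$ not an integer. Put $J=\lfloor kt\rfloor$ and $R=R_t\setminus P$. With probability tending to one as $m\to\infty$, the set $R$ meets every half, and $|R\cap O_j|>2mj/k$ holds exactly for $j\le J$. On this event, we claim that

$$
\chi(R\cup A)=k-1+J+\mathbf 1[|A|>J]\qquad\text{for all }A\subseteq P. \tag{13}
$$

No platoon meets two of the groups $O_j$. The set $R\cap O_j$ needs two platoons if $j\le J$, and one otherwise. If $n_j$ platoons meet $O_j$, they contain at most $n_j-1$ members of $P$: each contains at most one, and a platoon meeting $O_j''$ contains none. So $k-1+J$ platoons can accommodate at most $J$ members of $P$. They can accommodate any $J$, by splitting each of the first $J$ groups into its halves. One additional platoon can hold all of $A$. This proves (13).

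By (13), the marginal contribution of $i\in P$ is zero when exactly $J$ other members of $P$ are present, and one otherwise. All marginal contributions in this game lie in $[0,1]$. Therefore

$$
\sum_{i\in P}\mathbb E\,\Delta_i(R_t)\longrightarrow k-\pi_J(t).
$$

Dominated convergence and (11) give $\phi(P)\to k-Q(k)$, while $v(P)=w(P)=k-1$. $\square$

Theorem 2 places no condition on the ratio of ET to FPT savings or on the composition of the fleet. It also shows that a large feasible platoon can gain only a vanishing fraction of its payoff by leaving.

**Corollary 1.** *Let $(N,u)$ be any superadditive game, and let $P\subseteq N$ have size $k\ge2$. Suppose there are costs $c_i$ such that $u(B)\ge w(B)-c(B)$ for all $B\subseteq P$. Then*

$$
\phi^u(P)\ge\alpha_kw(P)-c(P).
$$

**Proof.** Use (12) and Lemma 3, with $\eta=w(P)/(k-1)$ and $\gamma=\eta-c(P)/k$. $\square$

For example, $c_i$ may be the waiting or charging cost that truck $i$ incurs to make a given departure. The trucks outside $P$ may interact in any way that preserves superadditivity.

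**Remark 2.** Superadditivity alone gives no constant guarantee. Let $N=P\cup O$ with $P\cap O=\emptyset$, $|P|=k$, and $|O|=m$. Put $u(S)=|S\cap O|^2+F(S)$, where $F(S)=1$ if $P\subseteq S$, or if $S$ meets $P$ and $|S\cap O|>m/2$. Otherwise $F(S)=0$. This game is superadditive and $u(P)=1$. Yet (2) gives, as $m\to\infty$,

$$
\phi^u(P)\longrightarrow\int_0^1k\min\{t,1-t\}^{k-1}dt=2^{1-k}.
$$

**Remark 3.** The examples in Theorem 2(iii) use general downward-closed families. We do not claim that $\alpha_k$ is sharp for narrower classes, such as departure windows with a fixed size limit.

## 5. Trade-off between stability and fairness

Let $x$ lie in the $2/3$-core and let $\beta\in[0,1]$. By Theorem 2, the allocation $\beta\phi+(1-\beta)x$ lies in the $(\frac23-\frac\beta6)$-core and pays each truck at least $\beta\phi_i$.

A coordinator may instead pay a subsidy to meet both requirements in full. Define

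$$
\sigma(G)=\min\{s(N):s\ge0,\ \phi+s\text{ is stable}\}. \tag{14}
$$

This is the cost of stability of Bachrach et al. (2009), with the added condition that no truck receives less than its Shapley value.

**Theorem 3.** *(i) Every platoon game satisfies $\sigma(G)\le\frac34v(N)$.*

*(ii) If the core is nonempty, then $\sigma(G)\le\frac12v(N)$.*

*(iii) If platoons have at most two trucks, then $\sigma(G)\le\frac12v(N)$, and this constant is best possible. The bound remains valid when (1) is replaced by arbitrary nonnegative pair values $w_{ij}$.*

*In cases (ii) and (iii), some allocation in the $2/3$-core pays every truck at least $2/3$ of its Shapley value.*

For part (iii), we need a stronger bound when feasible pairs form a cycle.

**Lemma 4.** *Suppose platoons have at most two trucks, with arbitrary nonnegative pair values. Let $C$ be the vertex set of a cycle of $\ell$ feasible pairs, and let $w_C$ be the sum of their values. Then $\phi(C)\ge w_C/3$ if $\ell=3$, and $\phi(C)\ge5w_C/16$ if $\ell\ge5$.*

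**Proof.** Fix $t\le1/2$, and write $R=R_t$ and $\rho=t/(1-t)\le1$. The *outer neighbors* of a cycle edge $ij$ are the other cycle neighbors of $i$ and $j$. They coincide when $\ell=3$. Put $g_{ij}=1-\rho/2$ if no outer neighbor is in $R$, and $g_{ij}=1/2$ otherwise.

Superadditivity gives $\Delta_i(R-j)+\Delta_j(R+i)\ge w_{ij}$. The variable $g_{ij}$ does not depend on whether $i$ or $j$ is in $R$. Multiplying by $tg_{ij}$ and taking expectations therefore gives

$$
t\,w_{ij}\,\mathbb Eg_{ij}\le
\mathbb E\Big[g_{ij}\big(\rho\,\mathbf 1[j\notin R]\,\Delta_i(R)+\mathbf 1[i\in R]\,\Delta_j(R)\big)\Big]. \tag{15}
$$

Sum (15) over both orientations of every cycle edge. The coefficient of $\Delta_i(R)$ is at most one in each of the following cases.

(C1) If neither cycle neighbor of $i$ is in $R$, it is at most $2\rho(1-\rho/2)\le1$.

(C2) If exactly one is in $R$, it is at most $(1-\rho/2)+\rho/2=1$.

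(C3) If both are in $R$, it equals $1/2+1/2=1$.

Since $\Delta_i\ge0$ and $\mathbb Eg_{ij}$ is the same for all cycle edges,

$$
\sum_{i\in C}\mathbb E\,\Delta_i(R_t)\ge2t\,\mathbb Eg_{ij}\,w_C=
\begin{cases}
2t(1-t)\,w_C,&\ell=3,\\
\big(t+t(1-t)(1-2t)\big)w_C,&\ell\ge5.
\end{cases}
$$

The integrals over $[0,1/2]$ are $w_C/6$ and $5w_C/32$, respectively.

The argument used only monotonicity and the inequality $v(A+i+j)-v(A)\ge w_{ij}$ for $i,j\notin A$. Both hold for $\tilde v(S)=v(N)-v(N\setminus S)$, whose marginal contributions at $R$ are those of $v$ at $N\setminus R$. The same bounds therefore hold for the integrals over $[1/2,1]$. Adding the two halves in (2) proves the lemma. $\square$

**Proof of Theorem 3.** If $z$ is stable, Theorem 2 shows that $\phi+z/2$ is stable. Taking $z$ from Theorem 1 proves (i), and taking $z$ in the core proves (ii).

For (iii), only the pair constraints in (14) are needed. Linear programming duality gives

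$$
\sigma(G)=\max\Big\{\sum_{ij}\lambda_{ij}(w_{ij}-\phi_i-\phi_j):\ \lambda\ge0,\ \sum_j\lambda_{ij}\le1\ \text{for all }i\Big\},
$$

where $ij$ ranges over feasible pairs. Every vertex of this polytope is supported on vertex-disjoint edges of weight $1$ and odd cycles with edge weights $1/2$ (Balinski, 1965; Lovász and Plummer, 1986). Take an optimal vertex. We show that each component contributes at most half of its coalition value.

An edge contributes at most $w_{ij}/2$, by Lemma 3 with $k=2$ and $\gamma=\eta=w_{ij}$.

An odd cycle contributes $w_C/2-\phi(C)$. Averaging its $\ell$ matchings that omit one vertex gives $v(C)\ge\frac{\ell-1}{2\ell}w_C$. By Lemma 4, a triangle contributes at most $w_C/6\le v(C)/2$. A longer odd cycle contributes at most

$$
\tfrac3{16}w_C\le\tfrac15w_C\le\tfrac12v(C).
$$

Summing over components and using superadditivity gives $\sigma(G)\le v(N)/2$.

For three unit-saving trucks with size limit two, every stable vector has total at least $3/2$, while $v(N)=1$. Thus the bound is attained. The last assertion follows by rescaling $\phi+s$ to total $v(N)$, which takes a factor of at least $2/3$. $\square$

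The three-truck example needs the same subsidy even without a fairness requirement. For two-truck platoons, protecting every Shapley payoff therefore does not increase the worst-case subsidy. Part (iii) also strengthens the $2/3$-core existence theorem for general weighted matching games by adding an individual fairness guarantee.

## 6. Numerical examples

Table 1 evaluates (7).

**Table 1.** Guaranteed Shapley share of a feasible group of $k$ trucks.

| $k$ | 2 | 3 | 4 | 5 | 8 | 15 |
|---|---|---|---|---|---|---|
| $Q(k)$ | $3/2$ | $17/9$ | $71/32$ | 2.510 | 3.245 | 4.546 |
| $\alpha_k$ | $1/2$ | $5/9$ | $19/32$ | 0.622 | 0.679 | 0.747 |

Next, take the five-truck fleet of Bai et al. (2025a). Three FPTs each save €21 as followers, and two ETs each save €14.40. Impose the size limit $M=4$, so that $v(N)=63$.

Giving weight $1/4$ to each four-truck platoon yields the fractional benefit $73.8$. The stable vector with entries $\epsilon_i-3.6$ has the same total. Thus the core is empty, and the best stability factor is $63/73.8\approx0.854$.

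If ties favor the highest-numbered leader, Algorithm 1 forms $\{1,2,5\}$ and $\{3,4\}$. Its payments are $(14,14,7,14,14)$, with stability factor $7/9$.

The Shapley value pays €13.92 to each FPT and €10.62 to each ET. Its least satisfied coalition consists of the three FPTs and one ET, which receive $52.38/63\approx0.831$ of their value. The stable vector above dominates these payoffs, so $\sigma(G)=10.8$.

## 7. Conclusion

For a single route with arbitrary follower savings, zero leader benefit, and downward-closed constraints, the best universal stability factor is exactly $2/3$. That of the Shapley value is exactly $1/2$, and its sharp guarantee for a feasible $k$-truck group is $(k-Q(k))/(k-1)$. None of these constants depends on the fleet size or on the disparity between truck types.

Two questions remain open. For platoons of unrestricted size, we have only located the worst-case subsidy in (14) between $1/2$ and $3/4$ of the total benefit. Also, Theorem 1 covers hard departure windows but not waiting costs, and we do not know whether it has an extension like Corollary 1.

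## References

Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., and Rosenschein, J. S. (2009). The cost of stability in coalitional games. arXiv:0907.4385.

Bai, T., Ru, X., Johansson, K. H., Mårtensson, J., and Malikopoulos, A. A. (2025a). Stable and fair benefit allocation in mixed-energy truck platooning: A coalitional game approach. arXiv:2507.16923.

Bai, T., et al. (2025b). Optimal platoon formation and stable benefit allocation in mixed-energy truck fleets under size limitations. arXiv:2512.06283.

Balinski, M. L. (1965). Integer programming: Methods, uses, computations. *Management Science*, 12, 253–313.

Bouchery, Y., Hezarkhani, B., and Stauffer, G. (2022). Coalition formation and cost sharing for truck platooning. *Transportation Research Part B*, 165, 15–34.

Chen, S., Wang, H., and Meng, Q. (2023). Cost allocation of cooperative autonomous truck platooning: Efficiency and stability analysis. *Transportation Research Part B*, 173, 119–141.

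Faigle, U., and Kern, W. (1993). On some approximately balanced combinatorial cooperative games. *Zeitschrift für Operations Research*, 38, 141–152.

Füredi, Z., Kahn, J., and Seymour, P. D. (1993). On the fractional matching polytope of a hypergraph. *Combinatorica*, 13, 167–180.

Hassin, R., and Lahav, S. (1994). Maximizing the number of unused colors in the vertex coloring problem. *Information Processing Letters*, 52, 87–90.

Knuth, D. E., and Pittel, B. (1989). A recurrence related to trees. *Proceedings of the American Mathematical Society*, 105, 335–349.

Lovász, L., and Plummer, M. D. (1986). *Matching Theory*. North-Holland.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18, 64–79.

Sun, X., and Yin, Y. (2019). Behaviorally stable vehicle platooning for energy savings. *Transportation Research Part C*, 99, 37–52.

Vazirani, V. V. (2022). The general graph matching game: Approximate core. *Games and Economic Behavior*, 132, 478–486.
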